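# A short proof of the oracle property for automatic grouping by smooth-thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** A statistical model often contains parameters that vanish or share a value. The smooth-threshold estimating equations of Ueki and Kawasaki (2011) remove both kinds of redundancy. Their main theorem is the oracle property: the true grouping is recovered, and the estimator has the limit law it would have if the grouping were known.

This paper gives a short proof in the same setting of fixed dimension, a root-$n$ consistent initial estimator and regular estimating equations, with normality understood for consistent solutions. One event identifies the groups and bounds the remaining weights. The weights need not tend to zero, so the original condition $n^{1/2}\lambda\to0$ can be relaxed. The relaxed tuning condition is also necessary when the initial estimator has a nondegenerate normal limit and the true parameter is nonzero and has some redundancy.

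**AMS 2000 subject classifications:** Primary 62J07; secondary 62F12.

**Keywords and phrases:** Automatic grouping, estimating equations, oracle property, smooth-thresholding.

## 1. Introduction

Regression models are often written with more coefficients than the data require. In the model $y_i=\sum_{j=1}^d X_{ij}\theta_j+\epsilon_i$, a predictor with coefficient zero can be deleted, and predictors with a common coefficient can be replaced by their sum. The estimator that makes these reductions with knowledge of the truth is called the oracle estimator. A data-driven method has the oracle property [3] if it finds the right reductions with probability tending to one and has the same limit law.

Bondell and Reich [2] obtain such reductions by an $L_1$-penalty on differences. Ueki and Kawasaki [11], extending the smooth-thresholding of Ueki [10], use a quadratic penalty whose weights may be infinite. Theorems 3.1 and 3.2 of [11] give the oracle property for tuning parameters satisfying

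$$
n^{1/2}\lambda\to0\quad\text{and}\quad n^{(1+\gamma)/2}\lambda\to\infty. \tag{1.1}
$$

Their proof distinguishes equal pairs, unequal pairs, zero coefficients and nonzero coefficients. One chain of tail bounds shows that the required constraints are imposed. A second shows that the remaining weights are $o_p(n^{-1/2})$, and the final step is referred to Fu [4]. Both conditions in (1.1) are retained in the extension of smooth-threshold variable selection to single-index models [9]. We know of no other proof of the grouping theorem.

This paper dispenses with the tail bounds and with the decay of the weights. The estimating function is a sum of $n$ terms, so weights of size $o(n^{1/2})$ are harmless. The inequality that keeps two different parameters from being merged already gives a bound of that size. A single observation therefore serves both halves of the theorem, and it works on a wider range of $\lambda$ than (1.1). The whole argument consists of the first two proofs in the Appendix, which include the final step and the existence of a solution. The other two proofs there are supplements and are not used in it.

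The tools are familiar. Thresholding pairwise distances to recover groups is used by Vogt and Linton [13]. Comparing the estimation error with the distance to the threshold appears in Ho and Nguyen [5, Theorem 3]. That a ridge penalty of order $o(n^{1/2})$ leaves the limit law unchanged is known from Knight and Fu [8]; see also [4]. The linearization follows Huber [6], and the use of Brouwer's theorem to produce a root is due to Aitchison and Silvey [1]; see the review [7]. Our contribution is the shorter route to the theorem of [11] and the resulting range of tuning parameters.

## 2. Methodology

### 2.1. Grouping by smooth-thresholding

We recall the procedure of [11]. The dimension $d$ is fixed, the true value $\theta^*$ is an interior point of $\Theta\subset\mathbb R^d$, and $u(\theta)=\sum_{i=1}^n u(X_i;\theta)$ is an $\mathbb R^d$-valued estimating function. Throughout, the initial estimator satisfies

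$$
\hat\theta^{\rm ini}-\theta^*=O_p(n^{-1/2}).
$$

Every parameter vector is given a 0th coordinate equal to zero, so deleting a variable means grouping it with the index $0$.

Fix $\gamma>0$, let $\lambda=\lambda_n>0$ be nonrandom, and put $\tau=\lambda^{1/(1+\gamma)}$. For $0\le j,k\le d$ define

$$
\hat D_{jk}=|\hat\theta^{\rm ini}_j-\hat\theta^{\rm ini}_k|,\qquad
\hat\delta_{jk}=\min\{1,(\tau/\hat D_{jk})^{1+\gamma}\},\qquad
\hat w_{jk}=\frac{\hat\delta_{jk}}{1-\hat\delta_{jk}}, \tag{2.1}
$$

where division by zero gives $\infty$. Call $j$ and $k$ *linked* if $\hat D_{jk}\le\tau$, that is, if $\hat w_{jk}=\infty$. In the penalty $\sum_{j<k}\hat w_{jk}(\theta_j-\theta_k)^2/2$, the finite weights shrink differences and the links merge parameters.

### 2.2. Implementation

Let $f(k)\le k$ be the smallest index linked to $k$. Iterating $f$ from $k$ leads to a fixed point $\xi(k)$. The active set is $\mathcal A=\{k\ge1:f(k)=k\}$. Let $R$ be the $d\times d$ matrix with $k$th row $e_{\xi(k)}^T$, where $e_1,\dots,e_d$ are the unit vectors and $e_0=0$. Let $R_{\mathcal A}$ consist of its columns indexed by $\mathcal A$. The estimator is $R_{\mathcal A}\hat\alpha$, where $\hat\alpha$ solves

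$$
R_{\mathcal A}^Tu(R_{\mathcal A}\alpha)+\hat W_{\mathcal A}\alpha=0. \tag{2.2}
$$

As in the Appendix of [11], $\hat W_{\mathcal A}$ is the symmetric matrix given, with $\alpha_0=0$, by

$$
\alpha^T\hat W_{\mathcal A}\alpha=\sum_{j<k;\ j,k\in\mathcal A\cup\{0\}}\hat w_{jk}(\alpha_j-\alpha_k)^2 .
$$

Our proofs use only that its entries are bounded in absolute value by the sum of the finite weights. They thus apply equally if the finite penalty terms involving inactive indices are retained.

### 2.3. Illustrative example

Take $d=1$ and $u(\theta)=\sum_i(\theta-X_i)$. If the parameter is not set to zero, (2.2) gives

$$
\hat\alpha=\bar X/(1+\hat w_{01}/n).
$$

This differs from $\bar X$ by at most $|\bar X|\hat w_{01}/n$. Hence $\hat w_{01}=o_p(n^{1/2})$ preserves the limit law. The rate $o_p(n^{-1/2})$ established in [11] is stronger than needed by a factor of $n$.

## 3. Analyzing the method

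### 3.1. Oracle property

Put $D^*_{jk}=|\theta_j^*-\theta_k^*|$ for $0\le j,k\le d$, and call $j$ and $k$ *tied* if $D^*_{jk}=0$. Construct $R^*$ and $\mathcal A^*$ as in Section 2.2, with ties in place of links. Then $\theta^*=M\alpha^*$, where $M=R^*_{\mathcal A^*}$ and $\alpha^*=(\theta^*_j)_{j\in\mathcal A^*}$. The oracle equation is $M^Tu(M\alpha)=0$.

Let $\Delta$ be the smallest nonzero $D^*_{jk}$, with $\Delta=\infty$ if $\theta^*=0$. Our tuning condition is

$$
n^{1/2}\tau\to\infty\quad\text{and}\quad n^{1/2}(\Delta-\tau)\to\infty. \tag{3.1}
$$

It follows from (1.1), which gives $n^{1/2}\tau\to\infty$ and $\tau\to0$.

**Theorem 3.1.** *Under (3.1), and in particular under (1.1), $P(R=R^*)\to1$.*

For the limit law we take $\theta^*\ne0$, since otherwise no parameter is left to estimate. In [11] the regularity conditions are specified by reference to [12, Ch. 5]. We use them in the following form, which involves neither the weights nor the estimated grouping.

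**Assumption 3.1.** *There are matrices $B$ and $J$ such that $n^{-1/2}u(\theta^*)\to N(0,B)$ in distribution, $H=M^TJM$ is nonsingular, and the remainder $\rho(\theta)=u(\theta)-u(\theta^*)-nJ(\theta-\theta^*)$ satisfies*

$$
\sup_{\|\theta-\theta^*\|\le\eta_n}\frac{\|\rho(\theta)\|}{n^{1/2}+n\|\theta-\theta^*\|}=o_p(1)
\quad\text{for every sequence }\eta_n\to0. \tag{3.2}
$$

For independent and identically distributed observations, the first requirement is the central limit theorem under the moment conditions of [11]. The second is needed to define the oracle covariance matrix

$$
V=H^{-1}M^TBM(H^{-1})^T.
$$

It is automatic when $J$ is positive or negative definite, because $M$ has full column rank. The third follows from the smoothness conditions of either Theorem 5.21 or Theorem 5.41 of [12]; Lemma A.1 verifies this directly.

A *consistent solution* is a sequence $\hat\alpha$ that solves (2.2) with probability tending to one and satisfies $R_{\mathcal A}\hat\alpha\to\theta^*$ in probability. The difference $\hat\alpha-\alpha^*$ may be defined arbitrarily when $R\neq R^*$. Put

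$$
Z_n=-n^{-1/2}H^{-1}M^Tu(\theta^*).
$$

**Theorem 3.2.** *Suppose that $\theta^*\neq0$ and that (3.1) and Assumption 3.1 hold. Then every consistent solution of (2.2) satisfies*

$$
n^{1/2}(\hat\alpha-\alpha^*)=Z_n+o_p(1)\to N(0,V)\quad\text{in distribution}.
$$

*If $u$ is continuous on a fixed neighborhood of $\theta^*$, a consistent solution exists. Both statements also hold for the oracle equation, with the same $Z_n$ and $V$.*

For discontinuous $u$, it is customary to allow a residual $o_p(n^{1/2})$ in the equation. With that convention both statements hold without continuity.

The statement in [11] speaks of "the solution". If $u$ is continuous and the solution is unique, it is the consistent one. This covers the gradient of any differentiable convex loss on a convex $\Theta$, as in linear and logistic regression. Indeed, the terms $\hat w_{0k}\alpha_k^2$ make the penalized loss strictly convex.

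Without uniqueness, all solutions are still consistent if $\Theta$ is bounded and the oracle equation satisfies the usual identification condition: for each $\epsilon>0$, the infimum of $\|M^Tu(M\alpha)\|/n$ over $\|\alpha-\alpha^*\|\ge\epsilon$ is bounded away from zero in probability. At a solution with $R=R^*$, this norm equals $\|\hat W_{\mathcal A}\hat\alpha\|/n$, which is $o_p(1)$ by (A.2) below.

In general some choice of root is unavoidable. For $u(x;\theta)=\tanh(x-\theta)$ and $X_i\sim N(1,1)$, the unpenalized root is unique. Yet, with probability tending to one, $u(\theta)+\hat w_{01}\theta$ is negative at $\theta=2$ and tends to $+\infty$ with $\theta$, so it has a root beyond $2$.

### 3.2. Choice of tuning parameters

For $\gamma=2$, the value used in [11], condition (1.1) reads $n^{-3/2}\ll\lambda\ll n^{-1/2}$. Condition (3.1) admits every $\lambda\gg n^{-3/2}$ with $\limsup\lambda<\Delta^3$. In general it cannot be relaxed further.

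**Proposition 3.3.** *Suppose that $\theta^*\ne0$, that two distinct indices in $\{0,\dots,d\}$ are tied, and that $n^{1/2}(\hat\theta^{\rm ini}-\theta^*)$ has a normal limit with nonsingular covariance matrix. Then $P(R=R^*)\to1$ if and only if (3.1) holds.*

Under these hypotheses and Assumption 3.1, every nonrandom tuning sequence that gives grouping consistency therefore also gives the conclusion of Theorem 3.2. Selection of $\lambda$ by BIC is a separate result of [11] and is not treated here.

The condition $n^{1/2}\lambda\to0$ does have a role if $u$ in (2.2) is replaced by the average $u/n$, which amounts to multiplying the weights by $n$. Our proof covers this variant under (1.1). On the event $E_n$ below, untied pairs have $\hat D_{jk}\ge\Delta/2$, so $n\hat w_{jk}=O(n\lambda)=o(n^{1/2})$. This bound then replaces (A.2).

## Appendix

### Proof of Theorem 3.1

Put $m=\min\{\tau,(\Delta-\tau)/2\}$. By (3.1), $n^{1/2}m\to\infty$, so we may assume $m>0$. Since $\hat D_{jk}-D^*_{jk}=O_p(n^{-1/2})$, the event

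$$
E_n=\Big\{\max_{j,k}|\hat D_{jk}-D^*_{jk}|\le m\Big\}
$$

has probability tending to one. On $E_n$,

$$
\hat D_{jk}\le m\le\tau\ \text{ for tied pairs},\qquad
\hat D_{jk}\ge\Delta-m\ge\tau+m\ \text{ for all others}. \tag{A.1}
$$

Thus the links are exactly the ties, and $R=R^*$. ∎

### Proof of Theorem 3.2

Work on $E_n$, where $R_{\mathcal A}=M$. By (A.1), an unlinked pair has $\hat\delta_{jk}\le\tau/(\tau+m)$. Hence every finite weight satisfies

$$
\hat w_{jk}\le\tau/m\le\Delta/m=o(n^{1/2}). \tag{A.2}
$$

Substitute $\alpha=\alpha^*+n^{-1/2}t$ in (2.2) and multiply by $n^{-1/2}H^{-1}$. The equation becomes

$$
t=Z_n+r_n(t),\qquad r_n(t)=-n^{-1/2}H^{-1}\{M^T\rho(M\alpha)+\hat W_{\mathcal A}\alpha\}. \tag{A.3}
$$

By (3.2) and (A.2), for each sequence $\eta_n\to0$ there is $\epsilon_n=o_p(1)$ such that

$$
\|r_n(t)\|\le\epsilon_n(1+\|t\|)\quad\text{whenever }\|t\|\le n^{1/2}\eta_n .
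$$

For a consistent solution, $\hat t=n^{1/2}(\hat\alpha-\alpha^*)$ lies in such a range with probability tending to one. Once $\epsilon_n\le1/2$, (A.3) gives $\|\hat t\|\le2\|Z_n\|+1=O_p(1)$. Therefore $\hat t=Z_n+o_p(1)$, and $Z_n\to N(0,V)$ by Assumption 3.1.

For existence, take $\eta_n=n^{-1/4}$. With probability tending to one, the closed unit ball about $Z_n$ lies in this range and $\epsilon_n(2+\|Z_n\|)\le1$. Then $t\mapsto Z_n+r_n(t)$ maps the ball into itself. By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point; take the lexicographically smallest. It solves (A.3) and is $O_p(1)$, so it gives a consistent solution.

If a residual $o_p(n^{1/2})$ is allowed, (A.3) acquires a harmless term $o_p(1)$, and $t=Z_n$ is itself a solution. The oracle equation is the case $\hat W_{\mathcal A}=0$. ∎

### Proof of Proposition 3.3

Sufficiency is Theorem 3.1. For necessity, note that when $R=R^*$, the index $\xi(k)$ is the smallest one tied to $k$.

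Let $j<k$ be the two smallest indices of a true group with more than one member. When $R=R^*$, we have $f(k)<k$ and $\xi(f(k))=\xi(k)=j$. This forces $f(k)=j$, so $\hat D_{jk}\le\tau$.

Next take two true groups whose values differ by $\Delta$, and let $j'<k'$ be their respective smallest indices. When $R=R^*$, we have $f(k')=k'$, so $\hat D_{j'k'}>\tau$. Grouping consistency thus implies

$$
P\{n^{1/2}\hat D_{jk}\le n^{1/2}\tau\}\to1,\qquad
P\{n^{1/2}(\Delta-\hat D_{j'k'})\le n^{1/2}(\Delta-\tau)\}\to1 .
$$

The first random variable converges in law to the absolute value of a nondegenerate normal variable, and the second to a nondegenerate normal variable. Both limits are unbounded above. If $n^{1/2}\tau$ or $n^{1/2}(\Delta-\tau)$ were bounded above along a subsequence, the corresponding probability could not tend to one. This proves (3.1). ∎

### Verification of condition (3.2)

The following lemma concerns only the unpenalized full model, whose regularity is assumed in [11]. It confirms that (3.2) asks for no more than the usual smoothness conditions.

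**Lemma A.1.** *Let the $X_i$ be independent copies of $X$, with $Eu(X;\theta^*)=0$. Suppose that $u(x;\cdot)$ is Lipschitz on a fixed ball about $\theta^*$ with constant $c(x)$, that $Ec(X)<\infty$, and that $Eu(X;\theta)$ has derivative $J$ at $\theta^*$. Then (3.2) holds.*

*Proof.* Put $s(\theta)=n^{-1/2}+\|\theta-\theta^*\|$, and let $Y(\theta)$ be $\{u(\theta)-u(\theta^*)\}/n$ minus its mean. Since $\rho(\theta)/n=Y(\theta)+o(\|\theta-\theta^*\|)$, it suffices to show that $\sup\|Y\|/s=o_p(1)$ over the ball. The function $Y$ vanishes at $\theta^*$ and has Lipschitz constant $C_n=n^{-1}\sum_ic(X_i)+Ec(X)$, which tends to $2Ec(X)$ almost surely.

Suppose first that $c\le K$, and fix $\epsilon>0$. Divide the ball into $O(\log n)$ shells $\{a\le s<2a\}$, where $a=2^ln^{-1/2}$ and $l=0,1,\dots$. Each shell contains an $\epsilon a$-net whose size is bounded in terms of $\epsilon$ and $d$. At a net point, Chebyshev's inequality gives

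$$
P(\|Y\|>\epsilon a)\le4K^2/(n\epsilon^2).
$$

With probability $1-O(n^{-1}\log n)$ none of these events occurs, and then $\|Y\|\le\epsilon(1+C_n)s$ on the whole ball. This settles the bounded case.

In general, split $u(x;\theta)$ according to whether $c(x)\le K$. The first part has just been treated. The second contributes to $\sup\|Y\|/s$ at most its own constant $C_n$. That constant tends to $2E[c(X)I\{c(X)>K\}]$, which is arbitrarily small for large $K$. ∎

## References

[1] Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics* **29** 813–828.

[2] Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65** 169–177.

[3] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96** 1348–1360.

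[4] Fu, W. J. (2003). Penalized estimating equations. *Biometrics* **59** 126–132.

[5] Ho, K. L. K. and Nguyen, H. D. (2025). Variable selection via thresholding. arXiv:2503.21137.

[6] Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* **1** 221–233.

[7] Jacod, J. and Sørensen, M. (2017). A review of asymptotic theory of estimating functions. arXiv:1711.10900.

[8] Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics* **28** 1356–1378.

[9] Lai, P., Wang, Q. and Lian, H. (2011). Bias-corrected GEE estimation and smooth-threshold GEE variable selection for single-index models with clustered data. arXiv:1108.1260.

[10] Ueki, M. (2009). A note on automatic variable selection using smooth-threshold estimating equations. *Biometrika* **96** 1005–1011.

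[11] Ueki, M. and Kawasaki, Y. (2011). Automatic grouping using smooth-threshold estimating equations. *Electronic Journal of Statistics* **5** 309–328.

[12] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[13] Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society, Series B* **79** 5–27.
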